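# A Near-1/k Threshold for Learning Discriminability and Transferability with Linear Maps under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant representation learning seeks features whose classes are orthogonal (discriminability) and whose domains coincide (transferability). Luo et al. combined both goals in one nuclear-norm objective. They proved that, for weights $\lambda\in(0,1+\sqrt2]$, features with both abilities attain its ideal value, and they left open its learnability within a given function class. We answer the computational form of this question for linear maps, up to a polylogarithmic factor and under the Small-Set Expansion Hypothesis (SSEH). Fix $\lambda\in(0,1+\sqrt2)$, let both domains be labeled, and let the feature dimension be part of the input. Normalize the objective so that the zero map scores $0$ and the ideal value scores $1$. For every sufficiently large constant number $k$ of classes, SSEH makes it NP-hard to distinguish data on which some linear map scores at least $1-(\log k)^{O(1)}/k$ from data on which all linear maps score at most $2/k$. This holds even when the two domains are identical. Conversely, and with no hypothesis, if some linear map scores at least $1-\tau^5/k$, a spectral algorithm finds one that scores $1-O_\lambda(\tau)$.

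## 1 Introduction

A representation for domain adaptation should separate the classes and should look the same on the source and target domains. In the geometric framework, these requirements concern subspaces. Different classes should span orthogonal subspaces, and each class should span the same subspace in both domains.

Both properties are naturally measured by ranks. Since rank optimization is intractable in general, the literature uses nuclear norms instead [1]–[3]. Luo et al. [1] weight a transferability term by $\lambda$ against a discriminability term. They prove a lower bound on the resulting objective and show that, for $0<\lambda\le1+\sqrt2$, it is met in a *balance state* where both properties hold.

That theorem treats the features as free variables. A learner must produce them with a map from some function class, and [1] names learnability in this setting as a future direction. We study the simplest class, the linear maps, and ask three questions. **1)** If a linear map nearly reaches the ideal value, can such a map be found efficiently? **2)** If not, can a small fraction of that value be obtained? **3)** How close to the ideal value does the answer change?

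For $k$ classes, the answer changes at a relative distance of about $1/k$. Our contributions, for fixed $\lambda\in(0,1+\sqrt2)$ and labeled data, are as follows.

- **A lower bound.** Under SSEH, for every large constant $k$, it is NP-hard to obtain more than a $2/k$ fraction of the ideal value, even when a linear map obtains a $1-(\log k)^{O(1)}/k$ fraction (Theorem 1). The feature dimension is part of the input, and no domain shift is needed.
- **A nearly matching algorithm.** If a linear map obtains a $1-\tau^5/k$ fraction, a spectral method obtains a $1-O_\lambda(\tau)$ fraction, under arbitrary domain shift (Theorem 2).
- **A nuclear-norm inequality.** Lemma 3 converts a gap of order $\sqrt k$ between sums of nuclear norms into a gap of order nearly $k$ in the distance to the ideal value.

Section 2 reviews related work. Section 3 presents the lower bound, Section 4 presents the algorithm, and Section 5 concludes.

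## 2 Related Works

**Transferability and Discriminability.** Qiu and Sapiro [2] introduced the nuclear-norm discriminability objective for linear maps. They optimize it by a subgradient method and note that independent class subspaces can be orthogonalized in closed form. Theorem 2 can be read as a robust, two-domain form of this observation. Lezama et al. [3] carried the objective to deep networks, and the transferability term was added in [4] and [1]. Global minimizers of related objectives have been described for free features [5], [6]. We know of no earlier inapproximability theorem for the objective of [1].

**Hardness of Subspace Problems.** SSEH is due to Raghavendra and Steurer [7]; see also [8]. Barak et al. [9] used it for hypercontractive norms. Clarkson and Woodruff [10] proved NP-hardness of robust subspace approximation within $1+1/\mathrm{poly}$.

The closest result is by Bhattiprolu [11]. Unless NP has randomized quasi-polynomial algorithms, the $\ell_1/\ell_2$ distortion of a subspace of $\mathbb R^k$ cannot be approximated within $2^{\log^{1-\varepsilon}k}$. Distortion is the one-dimensional case of the ratio $\sum_i\|Z_i\|_*/\|Z\|_*$ that governs our objective, with one class per coordinate. There the number of classes grows with the input, and no gap can exceed $\sqrt k$. Under a different assumption, we obtain a gap of $k/(\log k)^{O(1)}$ in the distance to the ideal value, with $k$ constant.

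**Techniques.** Lemma 1 uses the zig-zag product [12] in its matrix form [13], together with Harrow's passage from Cayley graphs to matrix expanders [14]. Lemma 2 follows Indyk's idea of composing an uncertainty principle with an extractor [15], which was developed for quantum states in [16], [17]. It uses Trevisan's extractor [18] as analyzed by De et al. [19]. Lemma 3 is a matrix analogue of the coherence argument in sparse recovery [20]. Its Fourier step is in the spirit of the duality between extraction and compression [21].

**Current Challenges.** A tight bound faces two obstacles. **1)** A constant number of classes must encode an arbitrarily large instance, so one cannot spend a class on each constraint. **2)** Soundness must hold for all subspaces, and not only for those spanned by coordinates.

## 3 Theoretical Analysis

Let $X_i^s$ and $X_i^t$ be rational matrices with $D$ rows whose columns are the source and target samples of class $i$. As in the analysis of [1], both domains are labeled. Dropping an index means concatenating over it. A linear map is a matrix $W\in\mathbb R^{d\times D}$, and its features are $Z=WX$.

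The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. Projections are orthogonal, and $P^\perp=I-P$. A *resolution* is a family of projections that sum to $I$. ***All proofs are given in the supplementary material at the end.***

### 3.1 Geometric Views and Definitions

The objective of [1] is $\mathcal L=\mathcal L_{\rm DB}-\lambda\mathcal L_{\rm TB}$, where

$$\mathcal L_{\rm DB}=\sum_i\|Z_i\|_*-\|Z\|_*,\qquad \mathcal L_{\rm TB}=\sum_i\big(\|Z_i^s\|_*+\|Z_i^t\|_*-\|Z_i\|_*\big).$$

Call $W$ *feasible* if $\|Z^s\|\le1$ and $\|Z^t\|\le1$. Fix $\lambda\in(0,1+\sqrt2)$ and put $\theta=(\sqrt2-1)\lambda\in(0,1)$. Concavity of $A\mapsto\operatorname{tr}\sqrt A$ gives $\|Z_i^s\|_*+\|Z_i^t\|_*\le\sqrt2\|Z_i\|_*$. Hence every feasible map satisfies

$$\mathcal L\ \ge\ (1-\theta)\sum_i\|Z_i\|_*-\|Z\|_*\ \ge\ -\theta\|Z\|_*\ \ge\ -\sqrt2\,\theta d. \tag{1}$$

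The right side is the ideal value in [1, Theorem 3(iii)].

**Definition 1.** The *score* of $W$ is $\mathcal S(W)=-\mathcal L/(\sqrt2\,\theta d)$. Its maximum over feasible maps is $\mathrm{opt}\in[0,1]$.

If the domains are identical, say $X_i^s=X_i^t=Y_i$, then feasibility means $\|WY\|\le1$, and

$$\mathcal S(W)=\frac{\|WY\|_*-(1-\theta)\Sigma}{\theta d},\qquad \Sigma=\sum_i\|WY_i\|_*. \tag{2}$$

**Definition 2.** An instance of $\mathrm{SSE}(\eta,\delta)$ is a regular weighted graph on $\nu$ vertices, given by a symmetric, doubly stochastic, rational matrix $G$. With $b=\delta\nu$ an integer, the task is to distinguish:

- **YES:** some set $T$ of size $b$ has $\mathbf 1_T^\top G\mathbf 1_T\ge(1-\eta)b$;
- **NO:** every set $T$ of size $b$ has $\mathbf 1_T^\top G\mathbf 1_T\le\eta b$.

SSEH [7] asserts that for every $\eta>0$ there is $\delta>0$ for which this task is NP-hard.

### 3.2 Motivation: Linear Relations Between Classes

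Take identical domains with one sample per class, placed at the vertices of a centered regular simplex in $\mathbb R^{k-1}$. Let $d=k-1$. The classes satisfy one linear relation. Whitening gives $\|WY\|_*=k-1$ and $\Sigma=\sqrt{k(k-1)}$, so the score is $1-O_\lambda(1/k)$.

A linear relation among the classes therefore costs only $O_\lambda(1/k)$. Our construction imposes polylogarithmically many relations with matrix coefficients. If the coefficients have an almost invariant subspace of the right dimension, the relations remain cheap. If the underlying graph expands, they force the features to spread over many classes, and almost all of the score is lost.

### 3.3 Principles of the Reduction

Let $k=2^m$ with $m$ large, and index the classes by $\mathbb F_2^m$. Put

$$\xi=2^{-3m^2},\qquad \eta=\xi^3/108.$$

Let $G$ be an instance of $\mathrm{SSE}(\eta,\delta)$. Since $k$ and $\delta$ are constants, we may assume that $\nu$ is large in terms of them.

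**Invariant Subspaces.** We first replace the graph by a constant number of matrices.

**Lemma 1.** *There is an absolute constant $c\ge1$ with the following property. For $n=cm^2$, one can compute in polynomial time an integer $r$ and signed permutation matrices $U_x$, $x\in\{0,1\}^n$, such that*

$$\Psi(Q,Q')=2^{-n}\sum_x\operatorname{tr}(QU_xQ'U_x^\top)$$

*satisfies:*

**(i)** *in the YES case, $\Psi(Q,Q)\ge(1-\xi)r$ for some projection $Q$ of rank $r$;*

**(ii)** *in the NO case, $\Psi(Q,Q')\le\xi r$ for all projections $Q,Q'$ of rank at most $r/\xi$.*

**Spreading.** There are far more than $k$ matrices $U_x$, so we compress them into a few resolutions. For resolutions $\{\Pi_{j,y}\}_{y\in\mathbb F_2^m}$, define

$$V_{j,i}=\sum_y(-1)^{i\cdot y}\,\Pi_{j,y}.$$

These matrices are symmetric and orthogonal, and $V_{j,i}V_{j,i'}=V_{j,i+i'}$.

**Lemma 2.** *One can compute in polynomial time an integer $R$ and $q\le m^{O(1)}$ rational resolutions $\{\Pi_{j,y}\}_y$ of a space $\mathbb R^N$ such that:*

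**(i)** *in the YES case, some projection $\bar Q$ of rank $R$ has $\|\bar QV_{j,i}\bar Q^\perp\|_F^2\le4\xi R$ for all $j,i$;*

**(ii)** *in the NO case, every projection $P$ of rank $p\in[R/k^2,\,k^2R]$ has*

$$\max_j\sum_y\|P\Pi_{j,y}\|_*\ge c_0\sqrt k\,p,\qquad c_0=1/4608.$$

By Cauchy–Schwarz the sum in (ii) never exceeds $\sqrt k\,p$, so this spreading is optimal up to a constant.

**Amplification.** Let $\ell=m^6$. Fix unit vectors $s_i\in\{\pm m^{-3}\}^\ell$ with $|\langle s_i,s_{i'}\rangle|\le m^{-2}$ for $i\ne i'$. They exist for large $m$, because a random pair fails with probability at most $2e^{-m^2/2}$.

Let $E_j$ be the $kN\times\ell N$ matrix whose $i$th block row is $s_i^\top\otimes V_{j,i}$. Let $I_i$ be the $i$th block of $N$ columns of the identity matrix of order $kN$.

**Lemma 3.** *Let $W$ be a $kN\times kN$ matrix with blocks $W_{ii'}$, and let $\rho=\sum_iW_{ii}$. For every $j$,*

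$$\frac1{\sqrt k}\sum_y\|\rho\,\Pi_{j,y}\|_*\ \le\ \frac1{m^2}\sum_i\|WI_i\|_*+\|WE_j\|_*.$$

Thus, if $\rho$ is well spread and $W$ nearly satisfies the relations $WE_j=0$, the class norms $\|WI_i\|_*$ must have a large sum.

### 3.4 Impossibility of Learning Geometric Properties

With $E=[E_1,\dots,E_q]$, the hard instance is

$$X_i^s=X_i^t=Y_i=[\,I_i,\ E\,],\qquad d=(k-q\ell)R. \tag{3}$$

Each class consists of its own coordinate vectors and a set of samples that all classes share.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\lambda\in(0,1+\sqrt2)$ and any integer $k\ge k_0(\lambda)$. There is $\eta>0$ such that, for every $\delta$, a deterministic polynomial-time reduction maps $\mathrm{SSE}(\eta,\delta)$ to a dimension $d$ and data with $k$ classes and identical domains, for which:*

**(i)** *(Completeness) in the YES case, $\mathrm{opt}\ge1-(\log k)^C/k$;*

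**(ii)** *(Soundness) in the NO case, $\mathrm{opt}\le2/k$.*

*Under SSEH, it is therefore NP-hard to distinguish (i) from (ii).*

Replacing ranks by nuclear norms thus does not make the problem tractable, even approximately, if SSEH holds and $\mathrm P\ne\mathrm{NP}$. On data that admit a nearly ideal linear map, no efficient learner can guarantee much more than the zero map achieves.

The range of $\lambda$ cannot be extended to its endpoint. At $\lambda=1+\sqrt2$, formula (2) becomes $\|WY\|_*/d$. This ignores the labels and is maximized by whitening.

## 4 A Spectral Model

### 4.1 Overall Model and Analysis

Slightly closer to the ideal value, the problem becomes easy. The model keeps the directions that belong almost entirely to one class. Among them, it selects those on which the two domains have nearly equal second moments.

**Theorem 2.** *Fix $\lambda\in(0,1+\sqrt2)$. Let the labeled data, $k$ and $d$ be arbitrary, and let $0<\tau\le1/4$. If $\mathrm{opt}\ge1-\tau^5/k$, then Algorithm 1 returns a feasible map with score at least $1-O_\lambda(\tau)$.*

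In particular, a score of $0.99$ is efficiently reachable whenever $\mathrm{opt}\ge1-c_\lambda/k$, for a suitable $c_\lambda>0$. So the quantity $(\log k)^C/k$ in Theorem 1 is optimal up to its logarithmic factor.

### 4.2 Algorithm

Restrict to the span of the data and change coordinates so that $XX^\top=2I$. This leaves $\mathrm{opt}$ unchanged. Write

$$C_i=\tfrac12X_iX_i^\top,\qquad X^sX^{s\top}=I+H,\qquad X^tX^{t\top}=I-H.$$

Then $\sum_iC_i=I$ and $\|H\|\le1$.

**Algorithm 1.** Put $\kappa=\tau^2/(2k)$.

1. For each $i$, let $\mathcal V_i$ be the span of the eigenvectors of $C_i$ with eigenvalue at least $1-\kappa$.
2. Diagonalize the quadratic form $H$ on $\mathcal V_i$ in an orthonormal basis. Keep the basis vectors with eigenvalue in $[-\tau,\tau]$.
3. Within $\mathcal V_i$, form as many disjoint pairs as possible of one basis vector with eigenvalue above $\tau$ and one with eigenvalue below $-\tau$. From the span of each pair, keep a unit vector $w$ with $w^\top Hw=0$.
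4. Use $d$ of the kept vectors as the rows of $W_0$, adding zero rows if there are too few. Return $W_0/(1+2\tau)$.

The algorithm uses $2k+1$ symmetric eigendecompositions. Its analysis uses no eigenvalue gaps, so inverse-polynomial backward error after whitening affects only the constants.

## 5 Conclusion

For linear maps and under SSEH, the balance state of [1] is efficiently learnable within a relative distance of order $1/k$ from the ideal value. A polylogarithmic factor further away, almost none of that value can be guaranteed. The lower bound is a worst-case, asymptotic statement about the geometric objective. It does not address classification accuracy or nonlinear networks, and our $k_0(\lambda)$ is very large. It remains open to remove the logarithmic factor and to replace SSEH by $\mathrm P\ne\mathrm{NP}$.

## Supplementary Material

### A. Cited Results

**Fact 1** (expansion of $SL_2$, from Selberg's theorem; see [22, §4.4]). Consider eight letters: the four matrices $\begin{pmatrix}1&\pm1\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}$, and four copies of the identity. There is an absolute constant $\beta<1$ such that, in every orthogonal representation of $SL_2$ over a prime field, the average of the $8^t$ words of length $t$ is within $\beta^t$, in operator norm, of the average of the whole group.

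**Fact 2** ([19, Corollary 5.6], with error $1/2$ and truncated output). For large $n$ and $m\le\sqrt n$, there is a family of $n^{O(1)}$ maps $f:\{0,1\}^n\to\mathbb F_2^m$ with the following property. Let $\rho_x\succeq0$, and let $\sigma=\sum_x\rho_x$ have trace $1$. Suppose that some $\sigma'$ with $\operatorname{tr}\sigma'\le2^{-n^{3/4}}$ satisfies $\rho_x\preceq\sigma'$ for all $x$. Then some $f$ in the family satisfies

$$\sum_y\Big\|\sum_{x:f(x)=y}\rho_x-2^{-m}\sigma\Big\|_*\le1.$$

In the language of [19], the hypothesis is conditional min-entropy at least $n^{3/4}$, and the maps are indexed by seeds of length $O(\log n)$.

**Fact 3** ([23]). If $A,B\succeq0$, then $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_*$.

The family in Fact 2 and the vectors $s_i$ depend only on $k$, so they are built into the reduction.

### B. Proof of Lemma 1

**Construction.** By Birkhoff's theorem, write $G$ in polynomial time as a convex combination of at most $\nu^2$ permutation matrices $\pi$. Label the vertices by distinct vectors $v\in\mathbb F_2^{\lceil\log_2\nu\rceil}$, and let $D_z=\operatorname{Diag}((-1)^{z\cdot v})_v$ for uniform $z$. Averaging conjugation by $D_z$ removes off-diagonal entries, so

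$$\mathbb E\operatorname{tr}\big(A\,(D_z\pi)A'(D_z\pi)^\top\big)=\operatorname{diag}(A)^\top G\operatorname{diag}(A').$$

The random matrix $D_z\pi$ takes at most $2\nu^3$ values. Choose $M$ so that $M-1$ is a prime in $[\nu^5,2\nu^5]$. Form a list $K_1,\dots,K_M$ in which the multiplicity of each value is within $1$ of $M$ times its probability. Put $K=\bigoplus_\omega K_\omega$. For $0\preceq A,A'\preceq I$, each trace above lies in $[0,\nu]$, so

$$\big|\langle I\otimes A,\,K(I\otimes A')K^\top\rangle-M\operatorname{diag}(A)^\top G\operatorname{diag}(A')\big|\le2\nu^4. \tag{4}$$

The group $SL_2(\mathbb F_{M-1})$ permutes the $M$ points of the projective line, and so acts on the first factor of $\mathbb R^M\otimes\mathbb R^\nu$. Take $c$ to be a multiple of $6$, large enough that $t=n/6$ satisfies $\beta^t\le\xi^2/6$. Let $L_a$ run over the matrices of the $8^t$ words in Fact 1. Define

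$$U_{(a,a')}=L_a^\top KL_{a'},\qquad r=Mb.$$

There are $2^n$ such matrices. With $\Phi(Q)=\mathbb E_aL_aQL_a^\top$, we have $\Psi(Q,Q')=\langle\Phi(Q),K\Phi(Q')K^\top\rangle$.

**YES case.** The projection $Q=I\otimes\operatorname{Diag}(\mathbf 1_T)$ has rank $r$ and is fixed by $\Phi$. By (4), $\Psi(Q,Q)\ge(1-\eta)r-2\nu^4\ge(1-\xi)r$.

**NO case.** We first show that vectors $g,g'\in[0,1]^\nu$ with sums at most $2b/\xi$ satisfy

$$g^\top Gg'\le36\eta b/\xi^2. \tag{5}$$

By bilinearity it suffices to take indicators of sets of size at most $2b/\xi$. Split each set into at most $6/\xi$ pieces of size at most $b/2$. Any two pieces lie in a common set of size $b$, and so contribute at most $\eta b$. This proves (5).

Let $\Phi_\infty$ denote averaging over the whole group. By Fact 1, replacing $\Phi$ by $\Phi_\infty$ changes $\Psi(Q,Q')$ by at most $2\beta^t\|Q\|_F\|Q'\|_F\le2\beta^tr/\xi$.

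The action on the projective line is $2$-transitive. Hence

$$\Phi_\infty(Q)=J^\perp\otimes A+J\otimes A_1,$$

where $J$ projects onto the constant vectors and $0\preceq A,A_1\preceq I$. Moreover, $\operatorname{tr}A\le\operatorname{rk}(Q)/(M-1)\le2b/\xi$. In particular $\Phi_\infty(Q)\preceq I\otimes A+J\otimes I$, and the last term has trace $\nu$. The same holds for $Q'$ with some matrix $A'$. By (4) and (5),

$$\Psi(Q,Q')\le\frac{36\eta}{\xi^2}\,r+(2\nu^4+2\nu)+\frac{2\beta^t}{\xi}\,r.$$

Since $r\ge\nu^5$ and $\nu$ is large, each of the three terms is at most $\xi r/3$. ∎

### C. Proof of Lemma 2

**Construction.** Put $B=2^n$, $R=Br$ and $U=\bigoplus_xU_x$. Let $\{e_x\}$ be the standard basis of $\mathbb R^B$ and $\{h_x\}$ the orthonormal Hadamard basis, so that $\langle e_x,h_{x'}\rangle^2=1/B$. Define three resolutions:

$$\Omega^0_x=e_xe_x^\top\otimes I,\qquad \Omega^1_x=h_xh_x^\top\otimes I,\qquad \Omega^2_x=U\Omega^1_xU^\top.$$

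For $j=(l,f)$, with $l\in\{0,1,2\}$ and $f$ in the family of Fact 2, let

$$\Pi_{j,y}=\sum_{x:f(x)=y}\Omega^l_x.$$

These matrices are rational, and $q=n^{O(1)}=m^{O(1)}$.

**YES case.** Take $\bar Q=I\otimes Q$. It commutes with $V_{j,i}$ when $l\in\{0,1\}$. When $l=2$, we have $V_{j,i}=UVU^\top$ for an orthogonal $V$ that commutes with $\bar Q$. Inserting $\bar Q^\perp+\bar Q$ next to $V$ gives

$$\|\bar QV_{j,i}\bar Q^\perp\|_F\le\|\bar QU\bar Q^\perp\|_F+\|\bar QU^\top\bar Q^\perp\|_F.$$

The square of each term on the right is $R-B\,\Psi(Q,Q)\le\xi R$. This proves (i).

**NO case, step 1: an uncertainty principle.** Put $a=1/48$ and $\gamma=a^22^{-m^2}$. For each $l$, let $Q^l$ be the sum over $x$ of the spectral projections of $\Omega_x^lP\Omega_x^l$ for the eigenvalues above $\gamma$. Then $Q^l$ is a projection that commutes with every $\Omega_x^l$, and $\operatorname{rk}Q^l\le p/\gamma$. We claim that

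$$\|P(Q^l)^\perp\|_F\ge a\sqrt p\quad\text{for some }l. \tag{6}$$

Suppose not. Write $Q^0=\sum_xe_xe_x^\top\otimes Q_x$ and $Q^1=\sum_xh_xh_x^\top\otimes Q'_x$. Let $F$ be the spectral projection of $A=B^{-1}\sum_xQ_x$ for the eigenvalues above $a^2\gamma$. For large $m$,

$$\operatorname{rk}F\le\frac{p}{Ba^2\gamma^2}\le\frac{k^2r}{a^2\gamma^2}\le\frac r\xi.$$

Put $F_1=I\otimes F$. Expanding in the two bases gives

$$\|Q^0F_1^\perp Q^1\|_F^2=\frac1B\sum_{x,x'}\|Q_xF^\perp Q'_{x'}\|_F^2=\sum_{x'}\operatorname{tr}\big(Q'_{x'}F^\perp AF^\perp\big)\le a^2p.$$

Now use the decomposition

$$PF_1^\perp P=PQ^0F_1^\perp Q^1P+P(Q^0)^\perp F_1^\perp P+PQ^0F_1^\perp(Q^1)^\perp P.$$

Each term has Frobenius norm at most $a\sqrt p$. Therefore

$$\|F_1^\perp P\|_F^2=\langle P,PF_1^\perp P\rangle\le3ap=p/16.$$

The matrix $U$ commutes with every $\Omega_x^0$, so the same argument applies to $U^\top PU$, $U^\top Q^0U$ and $U^\top Q^2U$. It yields a projection $F_2=U(I\otimes F')U^\top$ with $\operatorname{rk}F'\le r/\xi$ and $\|F_2^\perp P\|_F^2\le p/16$. Hence

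$$\|F_1F_2\|_F\ge\|F_1F_2P\|_F\ge\sqrt p-\|F_1^\perp P\|_F-\|F_2^\perp P\|_F\ge\sqrt p/2.$$

On the other hand, Lemma 1(ii) gives $\|F_1F_2\|_F^2=B\,\Psi(F,F')\le\xi R\le\xi k^2p<p/4$. This contradiction proves (6).

**NO case, step 2: extraction.** Fix $l$ as in (6). Put

$$\psi=P(Q^l)^\perp,\qquad \mu=\|\psi\|_F^2\ge a^2p,\qquad \rho_x=\psi\,\Omega_x^l\,\psi^\top/\mu.$$

The definition of $Q^l$ gives $\|\psi\Omega_x^l\|^2\le\gamma$. Thus $\rho_x\preceq\gamma P/\mu$, and the right side has trace at most $2^{-m^2}\le2^{-n^{3/4}}$. Also, $\sigma=\sum_x\rho_x$ has trace $1$ and norm at most $1/\mu$.

Take $f$ from Fact 2. Put $j=(l,f)$ and $\bar\rho_y=\psi\Pi_{j,y}\psi^\top/\mu$. By Fact 3,

$$2-\frac2{\sqrt k}\sum_y\operatorname{tr}\big(\sqrt{\bar\rho_y}\sqrt\sigma\big)=\sum_y\big\|\sqrt{\bar\rho_y}-\sqrt{\sigma/k}\big\|_F^2\le1.$$

Since $Q^l$ commutes with $\Pi_{j,y}$,

$$\operatorname{tr}\big(\sqrt{\bar\rho_y}\sqrt\sigma\big)\le\|\psi\Pi_{j,y}\|_*/\mu\le\|P\Pi_{j,y}\|_*/\mu.$$

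It follows that $\sum_y\|P\Pi_{j,y}\|_*\ge\mu\sqrt k/2\ge c_0\sqrt k\,p$. ∎

### D. Proof of Lemma 3

We omit the index $j$ from $\Pi$ and $V$. Choose contractions $O_y$ with $\langle O_y,\rho\Pi_y\rangle=\|\rho\Pi_y\|_*$, and let $\Lambda=k^{-1/2}\sum_yO_y\Pi_y$. The left side of the lemma equals $\langle\Lambda,\rho\rangle$. Orthogonality of characters gives

$$\sum_iV_i\Lambda^\top\Lambda V_i=k\sum_y\Pi_y\Lambda^\top\Lambda\Pi_y\preceq I. \tag{7}$$

Let $\Theta$ have $i$th block row $s_i^\top\otimes\Lambda V_i$. Since $s_is_i^\top\preceq I$, inequality (7) gives

$$\Theta^\top\Theta=\sum_is_is_i^\top\otimes V_i\Lambda^\top\Lambda V_i\preceq I.$$

Consequently,

$$\|WE_j\|_*\ge\langle\Theta,WE_j\rangle=\sum_{i,i'}\langle s_i,s_{i'}\rangle\langle\Lambda V_{i+i'},W_{ii'}\rangle=\langle\Lambda,\rho\rangle+\sum_{i'}\langle\Gamma_{i'},WI_{i'}\rangle.$$

Here $\Gamma_{i'}$ is the block column whose $i$th block is $\langle s_i,s_{i'}\rangle\Lambda V_{i+i'}$ for $i\ne i'$, and zero for $i=i'$. By (7) again, $\|\Gamma_{i'}\|\le m^{-2}$. The last sum is therefore at least $-m^{-2}\sum_{i'}\|WI_{i'}\|_*$. ∎

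### E. Proof of Theorem 1

First let $k=2^m$, and use the instance (3). For large $m$ we have $q\ell\le k/2$, so $kR/2\le d\le kR$.

**Completeness.** The row vectors $w$ with $w=w(I_k\otimes\bar Q)$ form a space of dimension $kR$. The conditions $wE_j(I_\ell\otimes\bar Q)=0$ for all $j$ amount to at most $q\ell R$ linear equations. So we can choose $d$ orthonormal solutions as the rows of a matrix $W_0$. Then

$$W_0E_j=W_0(I_k\otimes\bar Q)E_j(I_\ell\otimes\bar Q^\perp).$$

Lemma 2(i) now gives $\|W_0E\|_F^2\le4\xi qkR\le8\xi qd$, and hence $\|W_0E\|_*\le d\sqrt{8\xi q}$. Each $W_0I_i$ is a contraction of rank at most $R$, so $\|W_0I_i\|_*\le R$.

Set $W=(W_0YY^\top W_0^\top)^{-1/2}W_0$. The rows of $WY$ are orthonormal, so $W$ is feasible and $\|WY\|_*=d$. Since $YY^\top\succeq I$, the left factor in $W$ is a contraction. Thus, for large $m$,

$$\frac\Sigma d\le\frac{k}{k-q\ell}+k\sqrt{8\xi q}\le1+\frac{3q\ell}k.$$

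By (2), $\mathcal S(W)\ge1-3q\ell/(\theta k)$, and $q\ell\le m^{O(1)}$.

**Soundness.** Suppose that a feasible $W$ has $\mathcal S(W)>1/k$. Replace $W$ by $(W^\top W)^{1/2}$, which preserves every norm in (2). Now $W$ is positive semidefinite and has rank at most $d$. Also $\|W\|\le1$, because $Y$ contains all columns of the identity. Hence $\rho=\sum_iW_{ii}$ satisfies

$$0\preceq\rho\preceq kI,\qquad \operatorname{rk}\rho\le k^2R,\qquad \operatorname{tr}\rho=\|W\|_*.$$

Deleting columns does not increase the nuclear norm, so

$$\sum_i\|WI_i\|_*\le\Sigma,\qquad \|WE\|_*\le\Sigma/k. \tag{8}$$

Moreover, $\|WY\|_*\le\|W\|_*+\sqrt k\,\|WE\|_*\le\operatorname{tr}\rho+\Sigma/\sqrt k$. Inserting this in (2) gives, for large $k$,

$$\operatorname{tr}\rho>\frac{1-\theta}2\,\Sigma+\frac\theta2\,R. \tag{9}$$

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\rho$. Those with index below $R/k^2$ sum to at most $R/k$, which is at most $\frac12\operatorname{tr}\rho$ by (9). The sum of $1/p$ over the integers $p\in[R/k^2,k^2R]$ is at most $1+4\ln k\le4m$. Hence some $p$ in this range satisfies

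$$p\,\omega_p\ge\frac{\operatorname{tr}\rho}{8m}.$$

Let $P$ project onto the first $p$ eigenvectors. Then $\omega_pP$ is a contraction times $\rho$, so $\|\rho\Pi_{j,y}\|_*\ge\omega_p\|P\Pi_{j,y}\|_*$. Apply Lemma 2(ii), Lemma 3, (8) and (9) in turn:

$$\frac{c_0\operatorname{tr}\rho}{8m}\le\max_j\frac1{\sqrt k}\sum_y\|\rho\Pi_{j,y}\|_*\le\Big(\frac1{m^2}+\frac1k\Big)\Sigma\le\frac{4\operatorname{tr}\rho}{(1-\theta)m^2}.$$

Since $\operatorname{tr}\rho>0$, this is false for large $m$. Therefore $\mathrm{opt}\le1/k$.

**General $k$.** Use the largest power of two not exceeding $k$, and add classes whose samples are zero. All scores are unchanged. The bounds of the theorem follow for a suitable absolute constant $C$ and all $k\ge k_0(\lambda)$. ∎

### F. Proof of Theorem 2

**Step 1: the algorithm keeps enough vectors.** Let $h$ run over the eigenvalues of the form $H$ on $\mathcal V_i$. The algorithm keeps

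$$\min\big(\#\{h\le\tau\},\ \#\{h\ge-\tau\}\big)$$

vectors from class $i$. By the Courant–Fischer theorem, this is at least the dimension of any subspace of $\mathcal V_i$ on which $|w^\top Hw|\le\tau\|w\|^2$. We construct such subspaces from an optimal map.

Put $\varepsilon=\tau^5/k$, and let $W$ be feasible with score at least $1-\varepsilon$. Feasibility means $W(I\pm H)W^\top\preceq I$, so $\|W\|\le1$. Let $\sigma\in[0,1]$ run over the singular values of all the matrices $WX_i/\sqrt2$. Then $\sum\sigma\ge\|W\|_*$ and $\sum\sigma^2=\|W\|_F^2$. The first inequality in (1) gives

$$\|W\|_*-(1-\theta)\sum\sigma\ge\theta(1-\varepsilon)d.$$

It follows that $\|W\|_*\ge(1-\varepsilon)d$ and $\sum\sigma\le d+\theta\varepsilon d/(1-\theta)$. Since $\|W\|_F^2\ge\|W\|_*^2/d$, we obtain

$$\sum\sigma^2\ge(1-2\varepsilon)d,\qquad \sum\sigma(1-\sigma)\le\frac{2\varepsilon d}{1-\theta}.$$

Put $\zeta=\kappa\tau^2/16=\tau^4/(32k)$, and call $\sigma$ *large* if $\sigma^2\ge1-\zeta$. Every other $\sigma$ satisfies $\sigma^2\le2\sigma(1-\sigma)/\zeta$. The number of large singular values is therefore at least

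$$(1-2\varepsilon)d-\frac{4\varepsilon d}{(1-\theta)\zeta}\ \ge\ \Big(1-\frac{130\tau}{1-\theta}\Big)d. \tag{10}$$

Fix $i$. Let $u$ be a unit vector in the span of the left singular vectors of $WX_i/\sqrt2$ with large singular values, and put $w=W^\top u$. Then

$$1-\zeta\le w^\top C_iw\le\|w\|^2\le1,\qquad |w^\top Hw|\le1-\|w\|^2\le\zeta.$$

Let $w'$ be the projection of $w$ onto $\mathcal V_i$. We have $\kappa\|w-w'\|^2\le w^\top(I-C_i)w\le\zeta$, so $\|w-w'\|\le\tau/4$. Thus $\|w'\|^2\ge3/4$, and

$$|w'^\top Hw'|\le\zeta+\tau/2\le\tau\|w'\|^2.$$

The linear map $u\mapsto w'$ is therefore injective, and its image is a subspace of the required kind. So the number $d'$ of nonzero rows of $W_0$ is at least the right side of (10).

**Step 2: the kept vectors score well.** Let $W_{(i)}$ consist of the rows of $W_0$ that come from class $i$. These rows are orthonormal, and $\|W_{(i)}HW_{(i)}^\top\|\le\tau$.

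For each domain $e\in\{s,t\}$, write $W_0X^e=\Delta^e+O^e$, where $\Delta^e$ is block diagonal with blocks $W_{(i)}X_i^e$. The Gram matrix of the $i$th block row of $O^e$ is at most

$$2W_{(i)}(I-C_i)W_{(i)}^\top\preceq(\tau^2/k)I.$$

Hence $\|O^e\|\le\tau$ and $\|O^e\|_F^2\le\tau^2d/k$. It also follows that the Gram matrix of the rows of $W_{(i)}X_i^e$ lies between $(1-2\tau)I$ and $(1+\tau)I$. In particular $\|W_0X^e\|\le1+2\tau$, so the output is feasible.

Delete $O^e$, and replace each block of $\Delta^e$ by its polar factor, which has orthonormal rows. The resulting features have $\mathcal L_{\rm DB}=0$ and $\mathcal L_{\rm TB}=(2-\sqrt2)d'$, so their score is $d'/d$.

In each domain, the nuclear norms of the changes to the $k$ class matrices sum to at most $2\tau d+\sqrt{kd}\,\|O^e\|_F\le3\tau d$. By the triangle inequality, $\mathcal L$ changes by at most $(2+2\lambda)\cdot6\tau d\le42\tau d$. Therefore $\mathcal S(W_0)\ge d'/d-30\tau/\theta$. The score is positively homogeneous, so (10) gives

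$$\mathcal S\Big(\frac{W_0}{1+2\tau}\Big)\ge1-\frac{130\tau}{1-\theta}-\frac{30\tau}\theta-2\tau\ge1-\frac{130\,\tau}{\theta(1-\theta)}.\qquad∎$$
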